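# Partial Updating in Primal Barrier and Affine Scaling Methods — Jamming and the Price of a Common Scale Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Interior point methods can save work by keeping an old scaling weight until its relative error exceeds a tolerance $\varepsilon$, possibly after multiplying all old weights by a common factor. We show that this partial updating can destroy convergence, even in exact arithmetic and from exact initial weights. We study the infeasible-start primal barrier method and the primal affine scaling method, with steps that go a fixed fraction $\lambda\le\bar\lambda<2/3$ of the way to the boundary. Failure means that the residual, respectively the optimality gap, does not tend to zero.

For $\varepsilon$ at most a small multiple of $\lambda^2$, we determine the least number of variables for which failure occurs, up to factors depending only on $\bar\lambda$. It has order $\lambda^2/\varepsilon^4$ without the common factor. It has order $1/(\lambda\varepsilon)^2$ when the factor is the mean ratio of new to old weights. For fixed $\lambda$, the common factor thus lowers the safe tolerance in $n$ variables from order $n^{-1/4}$ to order $n^{-1/2}$.

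## 1. Introduction

Consider the linear program

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $x=(\chi_1,\dots,\chi_n)^T$. For a fixed $\mu>0$, a barrier method minimizes $c^Tx-\mu\sum_i\ln\chi_i$ subject to $Ax=b$. At a point $x>0$, which need not be feasible, a search direction is defined by

$$\Delta x=\overline\Theta(A^Ty-g),\qquad A\Delta x=b-Ax,\qquad g=c/\mu-X^{-1}e. \tag{2}$$

Here $X=diag(x)$, $e$ is the vector of ones, and $\overline\Theta$ is a positive diagonal matrix of weights. Newton's method takes $\overline\Theta=\Theta:=X^2$. The main cost is a solve with $A\overline\Theta A^T$.

Wang [15] reduces this cost by modifying the weights. In his primal-dual method, the large weights are replaced by a common multiple $\kappa$ of older ones, provided the change is small. The factor $\kappa$ is obtained by averaging ratios of weights. Direction (2) is his modified direction with $\overline Z=\mu X\overline\Theta^{-1}$. His convergence theorem, which follows Gill, Murray, Ponceleón, and Saunders [5], is stated for $\overline Z$ confined to a fixed box. It does not cover weights that track $X^2$ to the boundary, and we do not use it.

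We ask how far the modification can be extended in the primal setting. Suppose it is applied to all the weights, as in Karmarkar's partial updating [6]. How large may the tolerance be? We say that the method *jams* if $Ax_j-b$ does not tend to zero. For step fractions $\lambda\le\bar\lambda<2/3$ and tolerances $\varepsilon\le c_0\lambda^2$, we prove matching upper and lower bounds of the following orders.

| Updating rule | Least $n$ for which jamming occurs | Safe tolerance for fixed $\lambda$ |
|---|---|---|
| plain: $\kappa=1$ | $\lambda^2/\varepsilon^4$ | $n^{-1/4}$ |
| rescaled: $\kappa=$ mean ratio | $1/(\lambda\varepsilon)^2$ | $n^{-1/2}$ |

The same bounds govern failure of the affine scaling method. The lower bound in the second row holds for arbitrary errors within the tolerance, so the rescaled rule is as bad, up to a constant, as any choice of such errors. Modifying only the weights of variables above a fixed positive level, by bounded factors, is safe in every dimension.

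The two rules differ for the following reason. Under the plain rule, vanishing variables can keep their old weights in large numbers only after a step that makes very little progress. Such a step shows that the iterate is badly centered, and the next direction then corrects more than the old weights can spoil. The common factor removes this protection.

We now discuss earlier work. Partial updating with a constant tolerance preserves polynomial complexity in Karmarkar's method [6]. With safeguarded line searches, it does so in long-step potential reduction and path-following methods [1, 3]. It also underlies recent fast algorithms [2, 9].

Dikin's affine scaling method [4] converges with exact weights for $\lambda\le2/3$, by a theorem of Tsuchiya and Muramatsu [13]. Mascarenhas [7] showed that it can fail for $\lambda=0.999$, and Terlaky and Tsuchiya [10] lowered this value to about $0.91$. These are the closest earlier examples, and we borrow their idea of a zigzag that repeats at smaller and smaller scales. Our examples exist for every $\lambda\in(0,1)$. Wächter and Biegler [14] showed that infeasible interior methods can jam on a problem with a nonlinear equality constraint. We know of no published example in which partial updating causes either kind of failure. Our convergence proofs build on the local Karmarkar potential used in [13], and on a bound for the distance to the limit of the kind given by Tseng and Luo [12].

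Section 2 states the algorithm and proves the convergence results. The examples are constructed in § 3. We combine the bounds in § 4 and conclude in § 5.

### 1.1. Assumptions and Notations

For the barrier method we assume that

$(A1)$ $A$ has full row rank;

$(A2)$ the feasible set of (1) is compact;

$(A3)$ there is a feasible point $x^\circ>0$.

Arithmetic is exact. Subscripts $j$ count iterations and subscripts $i$ denote components. When $j$ is omitted, a superscript $+$ refers to iteration $j+1$. The norm $\|\cdot\|$ is Euclidean. We write $\overline\Theta_{ii}=d_i\chi_i^2$ and call the $i$-th weight *exact* if $d_i=1$.

## 2. Modified search directions with partial updating

### 2.1. The algorithm

**Algorithm 1 (Barrier method with partial updating).**

Choose $\lambda\in(0,1)$, $\varepsilon>0$, and $x_0>0$. Set $\overline\Theta\leftarrow X_0^2$. For $j=0,1,\dots$:

1. Compute $\Delta x_j$ from (2).
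2. Let $\alpha_j$ be the largest number in $(0,1]$ with $x_j+\alpha_j\Delta x_j\ge(1-\lambda)x_j$. Set $x_{j+1}=x_j+\alpha_j\Delta x_j$ and $\Theta=X_{j+1}^2$.
3. Set $\kappa=1$ (the *plain rule*) or $\kappa=\frac1n\sum_i\Theta_{ii}/\overline\Theta_{ii}$ (the *rescaled rule*).
4. For each $i$, form the test ratio $\kappa\overline\Theta_{ii}/\Theta_{ii}$. If it lies in $[(1+\varepsilon)^{-1},1+\varepsilon]$, set $\overline\Theta_{ii}\leftarrow\kappa\overline\Theta_{ii}$. Otherwise *refresh* the weight by setting $\overline\Theta_{ii}\leftarrow\Theta_{ii}$.

Multiplication by $\kappa$ only rescales a factorization of $A\overline\Theta A^T$. Each refresh is a rank-1 update.

The *affine scaling method with partial updating* starts at a feasible $x_0>0$. In step 1 it uses $\Delta x=\overline\Theta(A^Ty-c)$ with $A\Delta x=0$, and in step 2 it drops the restriction $\alpha_j\le1$. For this method we assume $(A1)$, that the optimal value is finite, and that $c$ is not in the row space of $A$. It *fails* if $c^Tx_j$ does not tend to the optimal value.

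Failure can be treated as jamming. Suppose that the decreasing values $c^Tx_j$ have a limit above the optimal value. Choose a number strictly between the two, and append to $Ax=b$ the equation that sets $c^Tx$ equal to it. The enlarged system satisfies $(A1)$ and $(A3)$. Its direction (2) with $g=0$ is a positive multiple of the affine scaling direction. The new equation is never reached, so every step along this direction has length less than one. Hence Algorithm 1 with $g=0$ produces the same iterates and jams.

For the rest of § 2 we therefore allow either $g$ as in (2), with $(A2)$, or $g=0$, without $(A2)$.

### 2.2. Convergence analysis

In this subsection, steps 3 and 4 may be replaced by any choice of weights with the following property, where $\varepsilon\ge0$.

$(W)$ The $d_i$ stay between two positive constants, and there is $\nu>0$ such that $(1+\varepsilon)^{-1}\le d_i\le1+\varepsilon$ whenever $\chi_i<\nu$.

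Fix $\bar\lambda<2/3$ and assume $\lambda\le\bar\lambda$. Choose $\gamma>1$ with $\gamma\bar\lambda<2/3$, and put

$$\theta=\frac{\gamma\bar\lambda}{2(1-\gamma\bar\lambda)}<1,\qquad a=\frac{1-\theta}4 .$$

Suppose that a run jams. With $r_0=Ax_0-b$, we have $Ax_j-b=t_jr_0$, where $t_0=1$ and $t_{j+1}=(1-\alpha_j)t_j$. Thus $t_j$ decreases strictly to some $t^*>0$. Define

$$T_j=t_j-t^*,\qquad s=1-\frac{T^+}{T},\qquad p_i=1-\frac{\chi_i^+}{\chi_i},\qquad \pi_i=\frac{p_i}s,\qquad \eta_i=\pi_i-1 .$$

Then $0<s_j<1$, and $\sum_js_j=\infty$ because $T_j\to0$. We call a step *ordinary* if $s\le\gamma\lambda$ and *fast* otherwise. In this section, $O(\cdot)$ and $o(\cdot)$ refer to $j\to\infty$ along the given run.

**Lemma 2.** *In a run that jams, $x_j$ converges to a point $\bar x$, and $N=\{i\mid\bar\chi_i=0\}$ is nonempty. For large $j$ the following hold, with sums taken over $N$.*

*(a) $\chi_i=O(T)$ for $i\in N$, and $\max_{i\in N}p_i=\lambda$.*

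*(b) $\sum\pi_i\eta_i/d_i=o(1)$.*

*(c) $\sum\pi_i^+\eta_i/\big(d_i^+(1-p_i)\big)=o(1)$.*

*(d) If the step is ordinary, then $\sum(\chi_i^\circ/\chi_i)\,\pi_i/d_i<0$.*

*Proof.* Under $(A2)$ the set $\{x\ge0\mid Ax=b+tr_0,\ 0\le t\le1\}$ is bounded. Hence $Xg$ and $\overline\Theta g$ are bounded, and $g$ is bounded above. These facts are trivial if $g=0$.

By the theorem of Stewart [8] and Todd [11], the matrices $DA^T(ADA^T)^{-1}$ are bounded uniformly over positive diagonal $D$. Therefore

$$\Delta x=\overline\Theta A^T(A\overline\Theta A^T)^{-1}(b-Ax+A\overline\Theta g)-\overline\Theta g$$

is bounded. Since $\alpha_j\le(t_j-t_{j+1})/t^*$, the iterates converge and $\|x-\bar x\|=O(T)$. Every $\alpha_j$ is less than one, so $\max_ip_i=\lambda$. Moreover $p_i\to0$ for $i\notin N$. This proves (a) and shows that $N\ne\emptyset$.

Put $z=-(T/t)A^Ty$. As $\pi_i=-(T/t)\Delta\chi_i/\chi_i$, equation (2) gives

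$$\chi_iz_i=\pi_i/d_i-(T/t)\chi_ig_i=\pi_i/d_i+O(T). \tag{3}$$

In particular, $z_i=O(T)$ for $i\notin N$.

The vector $h=x-\bar x+(T/t)\Delta x$ satisfies $Ah=0$ and $\|h\|=O(T)$, and $h_i=-\chi_i\eta_i$ on $N$. From $z^Th=0$ we get

$$\sum_N\big(\pi_i/d_i+O(T)\big)(\pi_i-1)=O(T^2).$$

The quadratic part is uniformly positive definite, so the $\pi_i$ are bounded and (b) follows. Likewise, (c) follows from $(z^+)^Th=0$ and $\chi_i/\chi_i^+=1/(1-p_i)\le3$.

The vector $x^\circ-\bar x+(t^*/T)(x-\bar x)$ is bounded and also lies in the null space of $A$. Hence

$$\sum_N\chi_i^\circ z_i=-\frac{t^*}T\sum_N\chi_iz_i+O(T).$$

By (3) and (b), $\sum_N\chi_iz_i=\sum_N\pi_i^2/d_i+o(1)$. On ordinary steps this is bounded below by a positive constant, since $\max_N\pi_i=\lambda/s\ge1/\gamma$. Thus $\sum_N\chi_i^\circ z_i\to-\infty$ along ordinary steps. Finally, (3) gives

$$(\chi_i^\circ/\chi_i)\,\pi_i/d_i=\chi_i^\circ z_i+(T/t)\chi_i^\circ g_i,$$

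and $g$ is bounded above. This proves (d). ∎

From now on $\eta$ denotes the vector $(\eta_i)_{i\in N}$. By (d), a late ordinary step has some $\pi_i<0$, so

$$\|\eta\|>1 . \tag{4}$$

Let $K$ be the number of indices in $N$ whose weight is not exact. Since $|1-1/d_i|\le\varepsilon$ on $N$ for large $j$, part (b) gives

$$\sum_N\eta_i=\sum_N\Big(1-\frac1{d_i}\Big)\eta_i-\sum_N\frac{\eta_i^2}{d_i}+o(1)\le\varepsilon\sqrt K\,\|\eta\|-\frac{\|\eta\|^2}{1+\varepsilon}+o(1). \tag{5}$$

We use two potentials, both bounded below by Lemma 2(a):

$$F=\sum_N\ln\frac T{\chi_i},\qquad G=\ln\Big(T\sum_N\frac{\chi_i^\circ}{\chi_i}\Big).$$

**Lemma 3.** *Let $\varepsilon\le a$ and let $j$ be large. A fast step satisfies*

$$F^+-F\le-(1-1/\gamma)|N|s,\qquad G^+-G\le-(1-1/\gamma)s .$$

*An ordinary step satisfies*

$$F^+-F\le s\Big(-a\|\eta\|^2+\frac{K\varepsilon^2}a\Big),\qquad G^+-G\le s\Big(-\frac12+32(\lambda+\varepsilon)^2\|\eta\|^2\Big).$$

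*Proof.* A step multiplies $T/\chi_i$ by $(1-s)/(1-p_i)$. On a fast step the logarithm of this factor is at most $\lambda-s\le-(1-1/\gamma)s$, which proves the first two bounds.

Now let the step be ordinary. Use $\ln r\le(r-1/r)/2$ for $r\ge1$ when $p_i\ge s$, and $-\ln(1+r)\le-r+r^2/2$ for $r\ge0$ when $p_i<s$. In both cases

$$\ln\frac{1-s}{1-p_i}\le\frac{p_i-s}{1-s}+\frac{(p_i-s)^2}{2(1-s)(1-\max\{p_i,s\})}\le\frac s{1-s}\,(\eta_i+\theta\eta_i^2).$$

We sum over $N$ and apply (5). Here $(1+\varepsilon)^{-1}-\theta\ge3a$. By (4), the $o(1)$ term is at most $a\|\eta\|^2$. Also $\varepsilon\sqrt K\|\eta\|\le a\|\eta\|^2+K\varepsilon^2/(4a)$. Since $s\le s/(1-s)\le3s$, the bound for $F$ follows.

For $G$, let $\omega_i$ be proportional to $\chi_i^\circ/\chi_i$ with $\sum_N\omega_i=1$. Then

$$G^+-G=\ln(1-s)+\ln\sum_N\frac{\omega_i}{1-p_i}\le-s+\sum_N\frac{\omega_ip_i}{1-p_i}.$$

Put $P=\max_N(-p_i)>0$. By Lemma 2(d), the last sum is at most

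$$\sum_N\omega_ip_i\Big(\frac1{1-p_i}-\frac1{d_i(1+\varepsilon)(1+P)}\Big).$$

Terms with $p_i\le0$ are nonpositive. For $p_i>0$ the bracket is at most $3\lambda+2\varepsilon+P$. Both $\lambda$ and $P$ are at most $s(1+\|\eta\|)\le2s\|\eta\|$. Consequently

$$G^+-G\le-s+\lambda(3\lambda+2\varepsilon+P)\le s\big(-1+8(\lambda+\varepsilon)\|\eta\|\big),$$

and $8r\le\frac12+32r^2$ completes the proof. ∎

**Theorem 4.** *Assume $(W)$, $\lambda\le\bar\lambda<2/3$, $\varepsilon\le a$, and*

$$n\,\varepsilon^2(\lambda+\varepsilon)^2\le a^2/128 .$$

*Then the barrier method does not jam and the affine scaling method does not fail.*

*Proof.* Suppose a run jams, and consider $G+32(\lambda+\varepsilon)^2F/a$. By Lemma 3, every late ordinary step lowers this function by at least $s/4$, and every late fast step lowers it by at least $(1-1/\gamma)s$. The function is bounded below while $\sum s_j=\infty$, a contradiction. ∎

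Taking $\varepsilon=0$ gives a primal counterpart of Wang's restriction to large weights.

**Corollary 5.** *Let $\lambda<2/3$. Suppose that the weights are modified by factors between two positive constants, and only for variables above a fixed positive level. Then neither jamming nor failure occurs, for any $n$.*

### 2.3. The plain rule

The plain rule admits a stronger bound, because its errors are tied to the preceding step.

**Theorem 6.** *For $\bar\lambda<2/3$ there is $c_1>0$ with the following property. If $\lambda\le\bar\lambda$, $\varepsilon\le c_1\lambda$, and $n\varepsilon^4\le c_1\lambda^2$, then under the plain rule Algorithm 1 does not jam and the affine scaling method does not fail.*

*Proof.* Suppose a run jams. Write the bound of Lemma 3 as $F^+-F\le-\mathcal D+\mathcal E$, where

$$\mathcal D=as\|\eta\|^2,\qquad\mathcal E=sK\varepsilon^2/a$$

on ordinary steps, and $\mathcal D=(1-1/\gamma)|N|s$, $\mathcal E=0$ on fast steps. We claim that, for small $c_1$ and large $j$,

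$$\mathcal E^+\le\tfrac13\max\{\mathcal D,\mathcal D^+\}. \tag{6}$$

Summation then gives $F_{j+1}-F_{j_0}\le\mathcal E_{j_0}-\frac13\sum_{l=j_0}^j\mathcal D_l$. By (4), the right side tends to $-\infty$, a contradiction.

To prove (6), we may assume that step $j+1$ is ordinary. If the $i$-th weight is not refreshed after step $j$, then $(1-p_i)^2=d_i/d_i^+\ge(1+\varepsilon)^{-2}$. Hence $p_i\le\varepsilon$. There are three cases.

*Step $j$ is fast.* Then $s>\lambda\ge\varepsilon$, so $\mathcal E^+\le|N|\varepsilon^2/a\le\mathcal D/3$ for small $c_1$.

*Step $j$ is ordinary and $s\ge2\varepsilon$.* Every index that is not refreshed has $\eta_i\le-1/2$. Thus $K^+\le4\|\eta\|^2$ and $\mathcal E^+\le(2\varepsilon/a^2)\mathcal D\le\mathcal D/3$.

*Step $j$ is ordinary and $s<2\varepsilon$.* The index with $p_i=\lambda$ gives $\|\eta\|\ge\lambda/s-1\ge\lambda/(4\varepsilon)$. The hypothesis on $n$ then yields

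$$\varepsilon\sqrt n\le4\sqrt{c_1}\,\|\eta\|. \tag{7}$$

We show that $\|\eta^+\|$ is also large. By (4), (5), and (7),

$$(1-s)\sum_N\frac{\eta_i}{1-p_i}=\sum_N\eta_i+s\sum_N\frac{\eta_i^2}{1-p_i}\le\Big(4\sqrt{c_1}-\frac1{1+\varepsilon}+6\varepsilon\Big)\|\eta\|^2+o(1)\le-\frac{\|\eta\|^2}2 .$$

Put $\psi_i=\pi_i^+/d_i^+-1$ for $i\in N$. Lemma 2(c) gives

$$3\|\psi\|\,\|\eta\|\ge\sum_N\frac{\psi_i\eta_i}{1-p_i}=-\sum_N\frac{\eta_i}{1-p_i}+o(1)\ge\frac{\|\eta\|^2}3 .$$

On the other hand, $\|\psi\|\le(1+\varepsilon)\|\eta^+\|+\varepsilon\sqrt n$. Together with (7), this implies $\|\eta^+\|\ge\|\eta\|/20$ for small $c_1$. Therefore

$$K^+\varepsilon^2\le n\varepsilon^2\le6400\,c_1\|\eta^+\|^2,$$

and $\mathcal E^+\le\mathcal D^+/3$ for small $c_1$. ∎

## 3. Examples

In this section any fixed $\bar\lambda<1$ is allowed. We assume $\lambda\le\bar\lambda$ and $\varepsilon\le\delta^2\lambda^2$, where $\delta>0$ is a sufficiently small constant depending on $\bar\lambda$. In §§ 3.1 and 3.2, the constants in $O(\cdot)$ depend only on $\bar\lambda$, and not on $\delta$.

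### 3.1. A cycle of two steps

There are $2k+2$ *moving* variables: two with indices $1$ and $2$, and two groups $I$ and $J$ of $k$ variables each. There is also a group $L$ of $\ell$ *resting* variables, which stay equal to one. Thus $n=2k+2+\ell$. Vectors below refer to the moving variables unless stated otherwise.

For $0<s\le\lambda^2/4$, put

$$\tau=1-s,\qquad\sigma=\tau^3,\qquad P=\frac\sigma{1-\lambda}-1 .$$

Since $\sigma\ge1-\lambda^2$, we have $\lambda\le P\le\lambda/(1-\lambda)$.

We want the iterates to go from $e$ to a point $\tilde x$, and then to $\sigma e$. The first step uses exact weights. The second uses weights $\tilde\Theta$ that are exact except on $I$, where they equal $(1+\varepsilon)\tau^2$. Define

$$v=e-\tilde x,\qquad\tilde v=\tilde\Theta^{-1}(\tilde x-\sigma e),\qquad q=\tau e-\tilde x .$$

The entries are as follows, with $u$ and $w$ still to be chosen.

| Index | $\tilde x$ | $v$ | $\tilde v$ | $q$ |
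|---|---|---|---|---|
| $1$ | $1-\lambda$ | $\lambda$ | $-P/(1-\lambda)$ | $\lambda-s$ |
| $2$ | $1+P$ | $-P$ | $\lambda/(1+P)$ | $-(P+s)$ |
| $I$ | $\tau+u$ | $s-u$ | $(\tau-\sigma+u)/((1+\varepsilon)\tau^2)$ | $-u$ |
| $J$ | $\tau-w$ | $s+w$ | $(\tau-\sigma-w)/(\tau-w)^2$ | $w$ |

The vectors $v$ and $\tilde v$ will be rows of the constraint matrix, and we need $v^Tq=\tilde v^Tq=0$. The first two variables contribute $E$ and $-\tilde E$ to these products, where

$$E=\lambda(\lambda-s)+P(P+s),\qquad\tilde E=\frac{P(\lambda-s)}{1-\lambda}+\frac{\lambda(P+s)}{1+P}.$$

Both lie in $(0,C_1\lambda^2]$, for some $C_1\ge1$ depending only on $\bar\lambda$.

**Lemma 7.** *Let $w_0=\varepsilon s/50$ and $k\ge C_1\lambda^2/w_0^2$. For $0\le w\le w_0$ there is $u\in(w,3w_0]$, depending continuously on $(s,w)$, such that $v^Tq=0$. With this choice, $\tilde v^Tq$ is negative at $w=0$ and positive at $w=w_0$.*

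*Proof.* The equation $v^Tq=0$ reads

$$s(u-w)=u^2+w^2+E/k. \tag{8}$$

Since $E/k\le w_0^2$, this quadratic in $u$ has positive discriminant. Its smaller root satisfies $u\le2(sw+w^2+E/k)/s\le3w_0$. By (8),

$$0<u-w\le11w_0^2/s=\tfrac{11}{50}\varepsilon w_0 .$$

Next,

$$\frac{\tilde v^Tq}k=\frac{w(\tau-\sigma-w)}{(\tau-w)^2}-\frac{u(\tau-\sigma+u)}{(1+\varepsilon)\tau^2}-\frac{\tilde E}k ,$$

which is negative at $w=0$.

At $w=w_0$ we have $w-u/(1+\varepsilon)\ge\varepsilon w_0/2$. Also $\tau-\sigma\ge s$. The first two terms together are therefore at least

$$\tau^{-2}\big(s\varepsilon w_0/2-10w_0^2\big)\ge15w_0^2>\tilde E/k .\qquad∎$$

### 3.2. The updating rules generate the cycle

**Lemma 8.** *For either rule, the parameters can be chosen so that $v^Tq=\tilde v^Tq=0$ and the following holds. Along $e,\tilde x,\sigma e$, starting with exact weights, the rule produces $\tilde\Theta$ at $\tilde x$ and exact weights at $\sigma e$. The resting weights stay exact. No test ratio equals an endpoint of the interval in step 4. Moreover,*

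$$n\le C_2\lambda^2/\varepsilon^4\ \text{ for the plain rule},\qquad n\le C_2/(\lambda\varepsilon)^2\ \text{ for the rescaled rule},$$

*where $C_2$ depends only on $\bar\lambda$.*

*Proof.* Let $\kappa$ and $\tilde\kappa$ be the factors in step 3 after the first and second steps, computed with the asserted weights. We first arrange that

$$u,w>0,\qquad\kappa=(1+\varepsilon)\tau^2\le1,\qquad(1+\tfrac43\varepsilon)\tau^4\le\tilde\kappa\le1 . \tag{9}$$

*The plain rule.* Take $\tau=(1+\varepsilon)^{-1/2}$, so that $\varepsilon/3\le s\le\varepsilon/2$. Take $\ell=1$ and $k=\lceil C_1\lambda^2/w_0^2\rceil$. Lemma 7 and the intermediate value theorem give $w\in(0,w_0)$ with $\tilde v^Tq=0$. Then (9) holds with $\kappa=\tilde\kappa=1$, and $n$ is as claimed.

*The rescaled rule.* Put

$$s_0=\delta\lambda^2,\qquad k=\Big\lceil\frac{2500\,C_1\lambda^2}{(\varepsilon s_0)^2}\Big\rceil,\qquad\ell=\Big\lceil\frac{k\varepsilon}{2s_0}\Big\rceil,$$

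and let $s$ range over $[s_0,3s_0]$. Since $\varepsilon\le\delta s_0$ and $k\ge\varepsilon^{-2}$, we have $n=2k(1+O(\delta))$ and $kw_0+1=O(\delta k\varepsilon)$. The bound on $n$ follows once $\delta$ is fixed.

The factor $\kappa$ is the mean square of all $n$ variables after the first step. Hence

$$n(\kappa-\tau^2)=\ell(1-\tau^2)+O(kw_0+1),\qquad\frac\kappa{\tau^2}=1+\varepsilon\Big(\frac s{2s_0}+O(\delta)\Big).$$

Thus $\kappa-(1+\varepsilon)\tau^2$ is negative at $s=s_0$ and positive at $s=3s_0$, for every $w/w_0\in[0,1]$. By Lemma 7, $\tilde v^Tq$ has opposite signs on the other two sides of this rectangle in the variables $(s,w/w_0)$. The Poincaré–Miranda theorem says that two continuous functions with these boundary signs have a common zero. At that zero, $w>0$ and $s=2s_0(1+O(\delta))$.

After the second step, the ratios $\Theta_{ii}/\overline\Theta_{ii}$ equal $\tau^4/(1+\varepsilon)$ on $I$, $\tau^4+O(w_0)$ on $J$, and $1$ on $L$. Therefore

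$$n(\tilde\kappa-\tau^4)=\ell(1-\tau^4)-\frac{k\varepsilon\tau^4}{1+\varepsilon}+O(kw_0+1)=k\varepsilon\,(3+O(\delta)).$$

So $\tilde\kappa/\tau^4=1+\varepsilon(\frac32+O(\delta))$. Since $s\ge\varepsilon/\delta$, both $\kappa$ and $\tilde\kappa$ are less than $(1+\varepsilon)^{-1}$. This proves (9).

*The tests.* For both rules, the test ratios are these.

| Index | After the first step | After the second step |
|---|---|---|
| $1$ | $\kappa/(1-\lambda)^2$ | $\tilde\kappa/(1+P)^2$ |
| $2$ | $\kappa/(1+P)^2$ | $\tilde\kappa/(1-\lambda)^2$ |
| $I$ | $(1+\varepsilon)\tau^2/(\tau+u)^2$ | $(1+\varepsilon)\tilde\kappa/\tau^4$ |
| $J$ | $(1+\varepsilon)\tau^2/(\tau-w)^2$ | $(1-w/\tau)^2\,\tilde\kappa/\tau^4$ |
| $L$ | $\kappa$ | $\tilde\kappa$ |

Variables 1 and 2 are refreshed both times, because $\kappa,\tilde\kappa\in[1-4s,1]$, $P\ge\lambda$, and $s,\varepsilon\le3\delta\lambda^2$.

After the first step, the ratio on $I$ lies in $(1,1+\varepsilon)$ and the ratio on $J$ exceeds $1+\varepsilon$. So $J$ is refreshed, while $I$ receives the weight $\kappa=(1+\varepsilon)\tau^2$. After the second step, both ratios exceed $1+\varepsilon$, by (9) and $(1-w/\tau)^2\ge1-\varepsilon/50$.

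On $L$ the ratio is $1$ under the plain rule and is below $(1+\varepsilon)^{-1}$ under the rescaled rule. Either way, these weights remain exact. ∎

### 3.3. The linear programs

Fix the parameters of Lemma 8, and let $V$ have rows $v^T$ and $\tilde v^T$. We need three facts.

First, $V\tilde x=\tau Ve$, because $Vq=0$. It follows that $Ve>0$, since

$$s\,v^Te=v^T(e-\tilde x)=\|v\|^2,\qquad(\tau-\sigma)\,\tilde v^Te=\tilde v^T(\tilde x-\sigma e)=\tilde v^T\tilde\Theta\tilde v .$$

Second, there is $x^\sharp>0$ with $Vx^\sharp=-Ve$. Indeed, the first two columns of $V$ have determinant $\lambda^2/(1+P)-P^2/(1-\lambda)<0$. The inverse of this block therefore has only negative entries. Give the other components of $x^\sharp$ small positive values and solve for the first two.

Third, $q$ has entries of both signs, so there is $f_0>0$ with $f_0^Tq=0$. Put

$$f=f_0-\frac{f_0^Te}{v^Te}\,v .$$

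Then $f^Te=f^T\tilde x=0$. Upper bounds on $f^Tx$ and $v^Tx$ confine $x\ge0$ to a bounded set.

**Theorem 9.** *Let $\lambda\le\bar\lambda<1$ and $\varepsilon\le\delta^2\lambda^2$. For either rule there is a linear program with two equations, bounded level sets, and $n$ as in Lemma 8, on which the affine scaling method with partial updating fails when started at the vector of ones.*

*Proof.* Minimize $v^Tx$ over nonnegative variables subject to

$$\frac{v^Tx}{v^Te}=\frac{\tilde v^Tx}{\tilde v^Te},\qquad f^Tx+\sum_{i\in L}\chi_i=\ell .$$

The vector of ones is feasible and the level sets are bounded. A small multiple of $x^\sharp$, completed by resting variables, is feasible with negative objective value.

The displacements $\tilde x-e=-v$ and $\sigma e-\tilde x=-\tilde\Theta\tilde v$, with no change on $L$, preserve both equations. Each of $v$ and $\tilde v$ is a positive multiple of the cost vector plus a multiple of the first constraint row. Hence these displacements are positive multiples of the affine scaling directions for the two sets of weights. The multiplier of the second equation is zero.

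In each displacement the largest relative decrease is $\lambda$. It is attained only by variable 1 in the first and only by variable 2 in the second, since all other relative decreases are at most $3s<\lambda$.

By Lemma 8, two iterations therefore lead to $\sigma e$ with exact weights. The argument is unchanged when the moving variables are scaled by a common factor. Thus $x_{2l}=\sigma^le$, and the objective tends to zero, which is not optimal. ∎

In the barrier method, the term $g$ perturbs this cycle. We compensate by moving the starting point, using the Lyapunov–Perron construction of a stable orbit.

**Theorem 10.** *Let $\lambda\le\bar\lambda<1$, $\varepsilon\le\delta^2\lambda^2$, and $\mu>0$. For either rule there is a linear program satisfying $(A1)$–$(A3)$, with three equations and $n$ as in Lemma 8, on which Algorithm 1 jams from some $x_0>0$.*

*Proof.* Fix any cost vector that vanishes on $L$. For large $\beta$, impose

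$$Vx=-\beta Ve,\qquad\varphi f^Tx+\sum_{i\in L}\chi_i=\ell,$$

where $0<\varphi\le1/\beta$ and $\varphi\beta f^Tx^\sharp<1$. The three facts above give $(A1)$–$(A3)$. In this proof, constants may depend on all data except $\beta$ and $\varphi$.

Consider points whose moving part is $T\xi$, where $0<T\le1$, $V\xi=Ve$, and $\xi$ is near $e$ or $\tilde x/\tau$. Let the resting variables be equal and satisfy the third equation. They are then $1+O(T/\beta)$, and they stay equal by symmetry. The residual of the first two equations is $(T+\beta)Ve$.

Direction (2) minimizes $\frac12\Delta x^T\overline\Theta^{-1}\Delta x+g^T\Delta x$ subject to $A\Delta x=b-Ax$. Write its moving part as $(T+\beta)h$ and the moving weights as $T^2W$. Eliminate the resting variables and multiply the objective by $T^2/(T+\beta)^2$. The problem becomes

$$\min\ \tfrac12h^TW^{-1}h+\big(\text{linear and quadratic terms with coefficients }O(T/\beta)\big)\quad\text{s.t.}\quad Vh=-Ve .$$

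With $\hat\alpha=\alpha(T+\beta)/T$, a step maps $(T,\xi)$ to

$$\Big((1-\hat\alpha)T,\ \frac{\xi+\hat\alpha h}{1-\hat\alpha}\Big).$$

Without the $O(T/\beta)$ terms, the steps from $\xi=e$ are those of Theorem 9. There the blocking variables are unique and all refresh tests are strict. So, for $\xi$ near $e$ and large $\beta$, two steps from exact moving weights make the same decisions and end with exact moving weights. They map $(T,\xi)$ to $(T',\xi')$, where

$$\xi'=\Phi(\xi)+O(T/\beta),\qquad0<T'\le\varrho T. \tag{10}$$

Here $\Phi$ is smooth and independent of $\beta$, with $\Phi(e)=e$. We choose $\varrho\in(\sigma,1)$ different from the modulus of every eigenvalue of $Q=\Phi'(e)$, which acts on the null space of $V$. The pair $(T',\xi')$ depends continuously on $(T,\xi)$. Under the plain rule it also depends continuously on the starting point, through the stored resting weight.

Let $\mathcal S$ be the set of sequences $(\psi_l)_{l\ge0}$ in the null space of $V$ with $\|\psi_l\|\le r\varrho^l$. Given such a sequence, set $T_0=1$. Let $(T_{l+1},\xi_l')$ be the image of $(T_l,e+\psi_l)$ under (10), with starting point $e+\psi_0$. Then

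$$R_l:=\xi_l'-e-Q\psi_l=O\big((r^2+1/\beta)\varrho^l\big).$$

Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $Q$ for eigenvalues of modulus below and above $\varrho$. Define

$$\hat\psi_l=\sum_{i<l}Q^{l-1-i}\Pi_-R_i-\sum_{i\ge l}Q^{l-1-i}\Pi_+R_i ,$$

where negative powers act on the range of $\Pi_+$. Summing geometric series gives $\|\hat\psi_l\|=O((r^2+1/\beta)\varrho^l)$. Also $\hat\psi_{l+1}=Q\hat\psi_l+R_l$.

Choose $r$ small and then $\beta$ large. The map $\psi\mapsto\hat\psi$ sends $\mathcal S$ into itself. It is continuous in the product topology, in which the convex set $\mathcal S$ is compact. The Schauder–Tychonoff theorem gives a fixed point.

At the fixed point $e+\psi_{l+1}=\xi_l'$, so the points $T_l(e+\psi_l)$ are the moving parts of the even iterates of Algorithm 1. They tend to zero, and the residual of the first two equations tends to $\beta Ve\ne0$. ∎

The usual merit function test does not reject these steps. Let $B(x)=c^Tx-\mu\sum\ln\chi_i$ and $M(x,\rho)=B(x)+\rho\|Ax-b\|_1$, as in [15]. Suppose $\rho$ is raised as needed to exceed $\|\mu y\|_\infty$, the size of the multiplier estimate. By (2) and $\alpha\le1/\beta$,

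$$\frac{\alpha\rho}\mu\|Ax-b\|_1\ge\alpha\,\Delta x^T\overline\Theta^{-1}\Delta x+\alpha\,g^T\Delta x\ge\frac{\lambda^2\beta}{1+\varepsilon}-O(1).$$

Both $B(x^+)-B(x)$ and $\alpha g^T\Delta x$ are bounded independently of $j$ and $\beta$. For any fixed Armijo constant in $(0,1)$, every step therefore passes the sufficient decrease test once $\beta$ is large.

## 4. Combined bounds

Let $n_{\rm plain}(\varepsilon,\lambda)$ and $n_{\rm resc}(\varepsilon,\lambda)$ be the least numbers of variables for which Algorithm 1 jams under the two rules, for some problem satisfying $(A1)$–$(A3)$ and some starting point.

**Theorem 11.** *For $\bar\lambda<2/3$ there are $c_0,C_0>0$ such that, whenever $0<\lambda\le\bar\lambda$ and $0<\varepsilon\le c_0\lambda^2$,*

$$c_0\frac{\lambda^2}{\varepsilon^4}\le n_{\rm plain}(\varepsilon,\lambda)\le C_0\frac{\lambda^2}{\varepsilon^4},\qquad\frac{c_0}{\lambda^2\varepsilon^2}\le n_{\rm resc}(\varepsilon,\lambda)\le\frac{C_0}{\lambda^2\varepsilon^2}.$$

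*The same bounds hold for failure of the affine scaling method.*

*Proof.* The lower bounds are Theorems 6 and 4, the latter with $\varepsilon\le\lambda$. The upper bounds are Theorems 9 and 10. ∎

In this range, shorter steps allow the plain rule to jam on smaller problems. A third exponent appears if one tolerance must serve all step fractions.

**Corollary 12.** *For $\bar\lambda<2/3$ there are $c_3,C_3>0$ such that the following holds for the plain rule. If $\varepsilon\le c_3n^{-1/3}$, neither jamming nor failure occurs for any fixed $\lambda\le\bar\lambda$. For every sufficiently small $\varepsilon$, there is $\lambda\le\bar\lambda$ for which both occur with $n\le C_3\varepsilon^{-3}$.*

*Proof.* For the first claim, use Theorem 4 if $\lambda\le\sqrt\varepsilon$ and Theorem 6 otherwise. For the second, take $\lambda=\sqrt{\varepsilon/c_0}$ in Theorem 11. ∎

## 5. Conclusion

For primal scaling and a fixed step fraction below $2/3$, we have found how far the reuse of old weights can be extended. Bounded changes to the weights of variables above a fixed level never cause jamming. When all weights are partially updated, the safe tolerance has order $n^{-1/4}$. Multiplying the old weights by their mean ratio lowers it to order $n^{-1/2}$.

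The examples are degenerate, and we exhibit particular starting points rather than open sets of them. For the barrier method, the positive results show that the residual tends to zero; they do not assert convergence to the barrier minimizer. We make no claim about Wang's primal-dual implementation.
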